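# Denoising Low-Dimensional Signals from a Single Noisy Copy: Identification and Sharp Iterated-Logarithm Rates under Unknown Isotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of the denoising cosine-similarity loss uses two independent noisy copies of each signal, whereas a raw dataset contains one. We study what one copy reveals when the noise is isotropic, with an unknown law that may depend on the signal. In $\mathbb R^D$, $D\ge2$, we prove that the noisy distribution determines the joint law of signal and noise among all models whose signal support is compact and has zero $(D-1)$-dimensional Hausdorff measure. No moment condition is needed, and the statement fails if spheres are allowed as supports. We then find the statistical cost for fixed $D$. For bounded signals with covering numbers $O(\delta^{-k})$, $0<k<D-1$, and noise of bounded variance, the minimax rate for the joint law in bounded-Lipschitz distance is exactly $(\log\log n)^{-(D-k)/k}$. If moreover the noise is Gaussian with unknown signal-dependent variance in a fixed interval, and the signals lie in a fixed cap of the unit ball, the minimax excess risk under both the cosine and the squared loss is exactly the fourth power of this rate. The estimators need neither the support nor its dimension. They are not claimed to be computationally efficient.

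## 1 INTRODUCTION

Nakagawa et al. [1] ask how to train an autoencoder when all training data are noisy. Their model is $x=s+\epsilon$, where $s$ is clean and $\epsilon$ is isotropic noise whose intensity may change with $s$. They relate a masked cosine loss against $s$ to a weighted loss against $x$, provided that the network input is a second, independent noisy copy of $s$. That copy is unavailable in their setting, so they imitate it by masking. This leaves open the problem they started from:

- Each clean signal is observed once, in isotropic noise of unknown, signal-dependent law. Can one learn the predictor that supervised training would produce, and how many samples are needed?

The problem has two parts.

**1) Identification.** Some restriction is necessary, because the data can always be explained as a noiseless signal. The usual premise of representation learning is that clean data have low dimension. It is not evident that this suffices, since the support is unknown and each of its points carries its own unknown noise distribution.

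**2) Estimation.** With two copies, denoising under squared loss is a regression problem [2]. With one copy and known Gaussian noise, recovery of the clean law already has logarithmic rates [3]. Neither fact gives the cost of unknown signal-dependent noise.

We answer both parts.

First, one copy identifies the joint law of $(s,\epsilon)$, and hence every supervised risk, among models with compact signal support of zero $(D-1)$-dimensional Hausdorff measure. This threshold is sharp (Theorem 1).

Second, for bounded signals and noise of bounded variance, we construct an estimator whose error is controlled by an explicit geometric functional of the unknown support (Theorem 2).

Third, we prove matching lower bounds for supports with covering exponent $k\in(0,D-1)$ (Theorem 3). With $\rho_n=(\log\log n)^{-(D-k)/k}$ and $D$ fixed, the minimax rates are as follows.

| Target | Further assumptions | Rate |
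|---|---|---|
| All bounded Lipschitz risks | Isotropic noise of bounded variance | $\rho_n$ |
| All risks with two bounded derivatives | The same | $\rho_n^2$ |
| Excess cosine or squared risk | Gaussian noise with unknown variance in a fixed interval; signals in a cap | $\rho_n^4$ |

On these classes a second copy is therefore unnecessary in principle. Without it, however, every method needs doubly exponentially many samples in the worst case.

Section 2 reviews earlier work. Section 3 gives the identification theorem and the estimator, Section 4 the minimax rates, and Section 5 concludes. The proofs are in Appendix A.

## 2 RELATED WORK

### 2.1 Denoising Methods

Noise2Noise [2] uses pairs of copies. Noise2Void [4] and Noise2Self [5] use one copy, but hide each pixel from its own prediction. UNSURE [6] handles an unknown noise level through a weaker constraint on the denoiser. Such constraints generally exclude the Bayes rule. The survey [7, Section 5.4] lists losses other than the squared loss among the open directions. Kadkhodaie et al. [8] and Shen [9] study how the Gaussian noise level of one observation can be inferred in high ambient dimension. Our concern is learning an unknown model from noisy data in fixed dimension.

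### 2.2 Deconvolution and Mixture Models

An unknown Gaussian variance common to all observations is treated in [10, 11]. Gassiat, Le Corff and Lehéricy [12] allow an unknown noise law, provided that the noise is independent of the signal and splits into two independent blocks. In that model, Capitao-Miniconi, Gassiat and Lehéricy [13] obtain nearly matching Wasserstein bounds of order about $1/\log n$ for compactly supported signals. These are the closest single-observation results that we know.

Finite elliptical mixtures are studied in [14]. Bruni and Koch [15] and Nguyen and Nguyen [16] study identifiability of infinite Gaussian location-scale mixtures. The latter work relates it to the geometry of a prescribed compact parameter set.

### 2.3 Relations to Our Results

Our results differ from these works in three ways.

1. Unlike [1], we use no second copy, and we compare with the unmasked supervised risk.
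2. Unlike [10–13], the noise law may depend on the signal. We require isotropy, so our model and that of [12, 13] do not contain each other.
3. Unlike [14–16], our identification theorem covers infinite mixtures in which each component has its own unknown radial shape.

Several tools are classical. The Fourier description of non-radiating sources goes back to Devaney and Wolf [17]. Uniqueness for sources on thin sets appears in inverse potential theory [18]. Chains of three-ball inequalities are a standard route to stability estimates [19]. The use of duality for minimax lower bounds follows [20, 21], and the heat equation is a known source of degeneracy in location-scale mixtures [22].

Our contributions are the reduction of single-copy denoising to a family of source problems, the sharp stability estimate, and the construction that matches it.

## 3 PROPOSED METHOD

### 3.1 Preliminary

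Fix $D\ge2$, $\bar\sigma>0$ and $a\in(0,1)$. Write $|\cdot|$ for the Euclidean norm, $B(y,r)$ for an open ball, and $B_r=B(0,r)$.

A *model* is a law $P$ of $(s,\epsilon)$ on $\mathbb R^{2D}$. Let $S_P$ be the support of $s$, let $p$ be the law of $x=s+\epsilon$, and let $\varphi_P(\xi)=\mathbb E e^{-i\xi\cdot x}$. We observe iid samples $x^{(1)},\dots,x^{(n)}$ from $p$, with $n\ge3$. The following assumptions will be used.

- **(B1)** $|s|\le1$ almost surely.
- **(B2)** $(s,O\epsilon)$ has the law of $(s,\epsilon)$ for every orthogonal matrix $O$.
- **(B3)** $\mathbb E|\epsilon|^2\le D\bar\sigma^2$.
- **(B4)** $\epsilon=\sqrt t\,Z$, where $t\in[\bar\sigma^2/2,\bar\sigma^2]$ and $Z$ is standard normal and independent of $(s,t)$. Also, $s_1\ge a$ almost surely.

Assumption (B2) says only that the noise is isotropic given $s$. In (B4) the joint law of $(s,t)$ is otherwise arbitrary. After a rotation, the condition $s_1\ge a$ is a lower bound on mean image brightness.

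Let $\mathcal P$ be the class of models satisfying (B1)–(B3). Let $\mathcal G\subset\mathcal P$ consist of those that also satisfy (B4).

Define
$$d_\beta(P,P')=\sup_{f\in\mathcal F_\beta}\Big|\int f\,d(P-P')\Big|,\qquad\beta=1,2.$$
Here $\mathcal F_1$ is the set of $1$-Lipschitz functions bounded by $1$, and $\mathcal F_2$ is its subset of $C^2$ functions with $\|\nabla^2f\|_\infty\le1$. Taking $f(s,\epsilon)=\ell(g(s+\epsilon),s)$ shows that these distances control supervised risks uniformly over regular losses $\ell$ and networks $g$.

The cosine risk of a map $g$ into the unit sphere is $R_P(g)=-\mathbb E\langle g(x),s/|s|\rangle$. The squared risk of a map $g$ into $\mathbb R^D$ is $\mathbb E|g(x)-s|^2$. For either loss, $\mathcal E_P(g)$ denotes the risk minus its infimum over all measurable rules.

### 3.2 Theory behind Single-Copy Learning

Let $\mathcal H^{D-1}$ denote $(D-1)$-dimensional Hausdorff measure.

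**Theorem 1.** *Let $P$ and $P'$ satisfy (B2). Suppose that $S_P$ and $S_{P'}$ are compact and $\mathcal H^{D-1}$-null. If $p=p'$, then $P=P'$.*

*If supports of finite $\mathcal H^{D-1}$ measure are allowed, there are two models with the same noisy law and different Bayes rules for the cosine loss.*

The idea is to fix the modulus $\lambda$ of the frequency. By isotropy, $\varphi_P-\varphi_{P'}$ agrees on the sphere $|\xi|=\lambda$ with the Fourier transform of a single measure on $S_P\cup S_{P'}$. If this transform vanishes on the sphere, the measure is a source for the Helmholtz equation that emits no wave. A null set that encloses no region cannot carry such a source.

### 3.3 Stability of the Identification

For a compact set $S\subset\overline{B_1}$ and $0<r\le1$, define
$$J_S(r)=\sup_{y_0\in\mathbb R^D}\int_{B_8}\frac{dy}{(r+|y-y_0|)^{D-1}\operatorname{dist}(y,S)}.$$
This measures how hard it is to leave a ball of radius $r$ along a typical ray while keeping away from $S$. It decreases in $r$, and $J_{S\cup S'}\le J_S+J_{S'}$.

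For $0<k<D-1$ and $A\ge1$, consider two conditions.

- **(B5)** For $0<\delta\le1$, the set $S$ is covered by at most $A\delta^{-k}$ balls of radius $\delta$.
- **(B6)** For $0<\delta\le\rho$, each set $S\cap B(y,\rho)$ is covered by at most $A(\rho/\delta)^k$ balls of radius $\delta$.

For a suitable $A$, the range of a Lipschitz decoder on $[0,1]^k$ satisfies (B5). Finite unions of compact $k$-dimensional $C^1$ submanifolds satisfy (B6).

**Proposition 1.** *Under (B5), $J_S(r)\le Cr^{-k/(D-k)}$. Under (B6), $J_S(r)\le C\log(2/r)$. The constant depends only on $D,k,A$.*

For $f\in C^2_c(\mathbb R^{2D})$, define the Peetre-type maximal function
$$w_{f,r}(z)=\sup_{z'}\frac{\|\nabla^2f(z')\|}{(1+|z-z'|/r)^{D+1}}.$$
Put $\gamma=1/(12D+16)$. The next estimate underlies all our upper bounds.

**Proposition 2.** *There are $c_0,C,L_0>0$, depending only on $D$, with the following property. Let $P,P'$ satisfy (B1) and (B2). Let $L\ge L_0$ and $L^{-\gamma}\le r\le1$, and suppose that*
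$$\sup_{|\xi|\le L^{1/16}}|\varphi_P(\xi)-\varphi_{P'}(\xi)|\le e^{-L},\tag{1}$$
$$J_{S_P\cup S_{P'}}(r)\le c_0\log L.\tag{2}$$
*Then every $f\in C_c^2(B_2\times B_{2/r^2})$ satisfies*
$$\Big|\int f\,d(P-P')\Big|\le Cr^2\int w_{f,r}\,d(P+P')+Cr^4\|\nabla^2f\|_\infty.\tag{3}$$

### 3.4 Definition of the Estimator

**Definition 1 (Resolution).** Let $r_n(S)$ be the smallest $r\in\{1,\frac12,\frac14,\dots\}$ such that
$$r\ge(\log n)^{-\gamma/2}\qquad\text{and}\qquad J_S(r)\le\tfrac{c_0}4\log\log n.$$
If there is none, set $r_n(S)=1$.

By Proposition 1,
$$r_n(S)\le C(\log\log n)^{-(D-k)/k}\ \text{ under (B5)},\qquad r_n(S)\le C(\log n)^{-c}\ \text{ under (B6)},\tag{4}$$
where $C,c>0$ depend only on $D,k,A$.

We measure the fit of a model $Q$ by the squared Gaussian-kernel maximum mean discrepancy [23]:
$$\mathcal L_n(Q)=\mathbb E_{\xi\sim\mathcal N(0,I)}\Big|\varphi_Q(\xi)-\frac1n\sum_{j=1}^ne^{-i\xi\cdot x^{(j)}}\Big|^2.$$

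**Definition 2 (Thinnest fitting model).** Fix $\mathcal M\in\{\mathcal P,\mathcal G\}$. Among the models $Q\in\mathcal M$ with $\mathcal L_n(Q)<n^{-1/2}$, let $\hat P$ minimize $r_n(S_Q)$. If no model fits, let $\hat P$ be a fixed element of $\mathcal M$.

The minimum is attained because $r_n$ takes finitely many values. To make the choice measurable, use in each level set of $r_n$ a countable family whose characteristic functions are dense in the Gaussian $L^2$ norm.

**Theorem 2.** *There is $C=C(D,\bar\sigma,a)$ such that the following statements hold.*

1. *If $P\in\mathcal M$, then $\mathbb E\,d_\beta(\hat P,P)\le C\,r_n(S_P)^\beta$ for $\beta=1,2$.*
2. *Let $P\in\mathcal M=\mathcal G$. Let $\hat g$ be the Bayes rule of $\hat P$ for the cosine or the squared loss. Then $\mathbb E\,\mathcal E_P(\hat g)\le C\,r_n(S_P)^4$ for that loss.*

For non-Gaussian noise one can train on pairs generated by $\hat P$. Fix $u\in C_c^\infty(B_2;\mathbb R^D)$ with $u(s)=s/|s|$ for $a\le|s|\le1$.

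**Corollary 1.** *Let $P\in\mathcal M=\mathcal P$, with $|s|\ge a$ almost surely. Consider a nonempty class of $C^2$ maps into the unit sphere whose first two derivatives are bounded by $H\ge1$. Let $\hat g$ minimize $-\mathbb E_{\hat P}\langle g(x),u(s)\rangle$ over the class to within $1/n$. Then*
$$\mathbb E R_P(\hat g)-\inf_gR_P(g)\le CH\,r_n(S_P)^2,$$
*where the infimum is over the class. If $J_{S_P}(1)<\infty$ and the class consists of all such maps with $H=\log\log\log n$, then $\mathbb E\,\mathcal E_P(\hat g)\to0$.*

## 4 MINIMAX RATES

### 4.1 Setting and Result

Let $\mathcal P_{k,A}$ and $\mathcal G_{k,A}$ consist of the models in $\mathcal P$ and $\mathcal G$ whose signal support satisfies (B5).

**Theorem 3.** *Fix $D\ge2$, $0<k<D-1$, $A\ge1$, $\bar\sigma>0$ and $a\in(0,1)$. Put $\rho_n=(\log\log n)^{-(D-k)/k}$. As $n\to\infty$,*
$$\inf_{\tilde P}\sup_{P\in\mathcal P_{k,A}}\mathbb E\,d_\beta(\tilde P,P)\asymp\rho_n^\beta\qquad(\beta=1,2),$$
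*and, for both the cosine and the squared loss,*
$$\inf_{\tilde g}\sup_{P\in\mathcal G_{k,A}}\mathbb E\,\mathcal E_P(\tilde g)\asymp\rho_n^4.$$
*The infima run over all estimators, including randomized ones. The estimators of Theorem 2 attain these rates without knowing $k$ or $A$. The lower bounds hold already for models $x=s+\sigma(s)Z$ with a deterministic function $\sigma$.*

### 4.2 Further Discussion

**Origin of the iterated logarithm.** The hardest support is a small cube divided into $N^D$ cells, each containing a Cantor set. Each layer of cells costs a constant factor in the *logarithm* of the precision needed to see the centre. Thus $N\asymp\log\log n$ layers hide the centre from $n$ samples. Condition (B5) permits such a cube to have side of order $N^{-(D-k)/k}$.

**One copy and two copies.** On $\mathcal G_{k,A}$, excess risk $\delta$ has sample complexity
$$\exp\exp\big(\Theta(\delta^{-k/(4(D-k))})\big).$$
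Suppose instead that a second copy $\tilde x$ is observed, independent of $x$ given $s$. Then $m(x)=\mathbb E[s\mid x]=\mathbb E[\tilde x\mid x]$. Its Jacobian is the posterior cross-covariance of $s$ and $(s-x)/t$, which is $O(1+|x|)$. Histogram regression on a ball of radius $O(\sqrt{\log n})$ therefore has polynomially small excess squared risk [24, Theorem 4.3]. No masking scheme can reproduce this performance from one copy uniformly over the class.

## 5 CONCLUSION AND FUTURE WORK

Under unknown signal-dependent isotropic noise, one copy determines every supervised risk among models with compact, $\mathcal H^{D-1}$-null signal support. On the covering classes above, the exact statistical cost is a power of $1/\log\log n$.

The results assume exact isotropy, and we have not tracked the dependence of the constants on $D$. We give no efficient algorithm for $\hat P$. Under (B6) the rate improves to a power of $1/\log n$, but we do not claim that its exponent is optimal.

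## APPENDIX A: PROOFS

Unnumbered constants $c,C$ may change from line to line. In Sections A.1 and A.3 they depend only on $D$, and $L$ is sufficiently large in terms of $D$.

### A.1 Proof of Theorem 1

Let $P,P'$ satisfy (B1) and (B2). Put $\tau=P-P'$ and $K=S_P\cup S_{P'}$. For $\lambda>0$, define a measure on $K$ by
$$\nu_\lambda(ds)=\int e^{-i\eta\cdot\epsilon}\,\tau(ds,d\epsilon),\qquad|\eta|=\lambda.$$
By (B2), it does not depend on the direction of $\eta$. Its total variation is at most $2$. Its Fourier transform is entire, and taking $\eta=\xi$ gives
$$\hat\nu_\lambda(\xi)=\varphi_P(\xi)-\varphi_{P'}(\xi)\qquad(\xi\in\mathbb R^D,\ |\xi|=\lambda).\tag{5}$$

Let
$$\Phi_\lambda(y)=-\frac i4\Big(\frac\lambda{2\pi|y|}\Big)^{D/2-1}H^{(1)}_{D/2-1}(\lambda|y|)$$
be the outgoing solution of $(\Delta+\lambda^2)\Phi_\lambda=\delta_0$. The Hankel bound $|H^{(1)}_\mu(z)|\le C(z^{-1/2}+z^{-\mu})$ for $z>0$ gives
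$$|\Phi_\lambda(y)|\le C(\lambda^{-1/2}+\lambda^D)|y|^{1-D}\qquad(0<|y|\le10).\tag{6}$$
The field $v_\lambda=\Phi_\lambda*\nu_\lambda$ is locally integrable and real-analytic off $K$. It satisfies $(\Delta+\lambda^2)v_\lambda=\nu_\lambda$.

**Lemma 1.** *Let $|y|\ge2$. If $p=p'$, then $v_\lambda(y)=0$ for all $\lambda>0$. If (1) holds and $L^{-1/4}\le\lambda\le L^{1/16}$, then $|v_\lambda(y)|\le\exp(-L^{1/4}/2)$.*

*Proof.* Put $\mathbf e=y/|y|$. Fourier transformation in the variables orthogonal to $\mathbf e$ gives Weyl's plane-wave formula:
$$\Phi_\lambda(y')=(2\pi)^{1-D}\int_{\mathbf e^\perp}\frac{e^{i(\eta+\kappa\mathbf e)\cdot y'}}{2i\kappa}\,d\eta\qquad(y'\cdot\mathbf e>0).$$
Here $\kappa=\sqrt{\lambda^2-|\eta|^2}$ is nonnegative or positive imaginary. Since $(y-s)\cdot\mathbf e\ge1$ on $K$,
$$v_\lambda(y)=(2\pi)^{1-D}\int_{\mathbf e^\perp}\frac{e^{i\kappa|y|}\,\hat\nu_\lambda(\eta+\kappa\mathbf e)}{2i\kappa}\,d\eta.\tag{7}$$

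Let $\delta$ be the maximum modulus of (5). For $|\eta|\le\lambda$, the numerator in (7) has modulus at most $\delta$.

For $|\eta|>\lambda$, write $\eta=\lambda\theta\cosh t$ with $|\theta|=1$, and $\kappa=ib$ with $b=\lambda\sinh t$. The entire function
$$G(z)=\hat\nu_\lambda(\lambda\theta\cos z+\lambda\mathbf e\sin z)$$
is bounded by $\delta$ on $\mathbb R$, and by $2\exp(\lambda|\sinh\operatorname{Im}z|)$ everywhere. The three-lines theorem on $0\le\operatorname{Im}z\le2t$ yields
$$|\hat\nu_\lambda(\eta+\kappa\mathbf e)|=|G(it)|\le\min\big\{\sqrt{2\delta}\,e^{b|\eta|/\lambda},\ 2e^b\big\}.$$
If $\delta=0$, then (7) vanishes. This proves the first claim.

For the second, $\delta\le e^{-L}$. If $b\le L^{1/4}$, then $b|\eta|/\lambda\le b^2/\lambda+b\le2L^{3/4}$. On this region together with $\{|\eta|\le\lambda\}$, the numerator is therefore at most $2e^{-L/4}$, and $\int d\eta/|\kappa|\le L^C$.

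If $b>L^{1/4}$, the integrand is at most $e^{-b}$, and $b\ge|\eta|/2$. This region contributes at most $C\exp(-3L^{1/4}/4)$. ∎

*Proof of Theorem 1.* Rescale so that (B1) holds. Fix $y\notin K$. Radial projection from $y$ onto the unit sphere is Lipschitz on $K$, so the image of $K$ is $\mathcal H^{D-1}$-null. Hence some ray from $y$ misses $K$. Lemma 1 and analytic continuation along this ray give $v_\lambda(y)=0$.

Since $K$ is Lebesgue-null, $v_\lambda=0$ almost everywhere, and so $\nu_\lambda=0$ for every $\lambda>0$. The Fourier transform of $\tau$ thus vanishes at all $(\xi,\eta)$ with $\eta\ne0$. By continuity it vanishes everywhere, so $\tau=0$.

For sharpness, let $Y$ be uniform on the sphere of radius $1/4$ about the origin, and let $Z$ be an independent standard normal vector. The models
$$(s,\epsilon)=(\tfrac12e_1+Y,\ Z)\qquad\text{and}\qquad(s,\epsilon)=(\tfrac12e_1,\ Y+Z)$$
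satisfy (B2) and have the same noisy law. In each, the cosine Bayes rule is the direction of the nonzero vector $\mathbb E[s/|s|\mid x]$. In the second model this is $e_1$. In the first it is not almost surely $e_1$, because $\mathbb E[x_2s_2/|s|]=\mathbb E[s_2^2/|s|]>0$. ∎

### A.2 Proof of Proposition 1

Write $d(y)=\operatorname{dist}(y,S)$. Under (B5), the set $\{d<\delta\}$ has volume at most $C\delta^{D-k}$ for $\delta\le1$. Since $k<D-1$, a dyadic sum gives $\int_{d<\delta}d^{-1}\le C\delta^{D-k-1}$. For $\rho\le1$, take $\delta=\rho^{D/(D-k)}$ to obtain
$$\int_{B(y_0,\rho)}\frac{dy}{d(y)}\le C\Big(\frac{\rho^D}\delta+\delta^{D-k-1}\Big)\le C\rho^{D-1-k/(D-k)}.$$

Split the integral defining $J_S(r)$ into $B(y_0,r)$, dyadic annuli of radius at most $1$, and a remainder at distance at least $1/2$ from $y_0$. The remainder contributes at most $C$. Hence
$$J_S(r)\le C+C\sum_{j\ge0}(2^jr)^{-k/(D-k)}\le Cr^{-k/(D-k)}.$$

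Under (B6), the set $B(y_0,\rho)\cap\{d<\delta\}$ has volume at most $C\rho^k\delta^{D-k}$ for $\delta\le\rho$. So $\int_{B(y_0,\rho)}d^{-1}\le C\rho^{D-1}$, and each of the $O(\log(2/r))$ pieces contributes at most $C$. ∎

### A.3 Proof of Proposition 2

Keep the notation of Section A.1. By (2), $K$ is Lebesgue-null. Put $d(y)=\min\{1,\operatorname{dist}(y,K)\}$. For $y\in B_2$, set
$$\Lambda(y)=\mathbb E_\theta\int_0^6\frac{dt}{d(y+t\theta)},$$
where $\theta$ is uniform on the unit sphere.

**Lemma 2.** *There is $c_1>0$ such that, under (1),*
$$|v_\lambda(y)|\le1/L\qquad\text{for }L^{-1/4}\le\lambda\le L^{1/16}$$
*at every $y$ outside $E:=\{y\in B_2:\Lambda(y)>c_1\log L\}$.*

*Proof.* By Lemma 1 we may assume $y\in B_2\setminus E$. Choose a direction $\theta$ whose ray integral is at most $c_1\log L$. As $d$ is Lipschitz, the segment misses $K$.

Set $y_0=y$ and $y_{j+1}=y_j+d(y_j)\theta/20$. Stop at the first $N$ with $|y_N-y|\ge5$. Along step $j$, the function $d$ lies between $0.95\,d(y_j)$ and $1.05\,d(y_j)$. Each step therefore contributes at least $1/21$ to the ray integral, so $N\le21c_1\log L$. Also $|y_N|\ge3$ and $d(y_N)=1$, whence $d(y_j)\ge1.05^{-N}$ for all $j$.

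The function $V(y',h)=v_\lambda(y')e^{\lambda h}$ is harmonic on $(\mathbb R^D\setminus K)\times\mathbb R$. Let $Q_j\subset\mathbb R^{D+1}$ be the ball with centre $(y_j,0)$ and radius $d(y_j)/10$. Then $Q_j\subset2Q_{j+1}$, where multiples denote concentric dilations. By (6), on every $4Q_j$,
$$|V|\le e^\lambda L^C\le M:=\exp(2L^{1/16}).$$

The three-ball inequality [25] gives $C$ and $\alpha\in(0,1)$, depending only on the dimension, such that every function $V$ harmonic on a ball $4Q$ satisfies
$$\sup_{2Q}|V|\le C\big(\sup_Q|V|\big)^\alpha\big(\sup_{4Q}|V|\big)^{1-\alpha}.$$
Thus $a_j=M^{-1}\sup_{Q_j}|V|$ satisfies $a_j\le Ca_{j+1}^\alpha$. Lemma 1 gives $a_N\le\exp(-L^{1/4}/2)$.

Choose $c_1$ with $21c_1\log(1/\alpha)\le1/8$. Then $\alpha^N\ge L^{-1/8}$, and
$$|v_\lambda(y)|\le CM\,a_N^{\alpha^N}\le C\exp\big(2L^{1/16}-\tfrac12L^{1/8}\big)\le1/L.\qquad∎$$

**Step 1: $E$ occupies a small part of every ball of radius $r$.** In polar coordinates, for $y\in B_2$,
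$$\Lambda(y)\le C\int_{B_8}\frac{dy'}{|y'-y|^{D-1}\operatorname{dist}(y',K)}.$$
The average of $|y'-y|^{1-D}$ over $y\in B(y_0,r)$ is at most $C(r+|y'-y_0|)^{1-D}$. Markov's inequality and (2), with $c_0$ small enough, give
$$\frac{\operatorname{vol}(E\cap B(y_0,r))}{\operatorname{vol}(B_r)}\le\frac{CJ_K(r)}{c_1\log L}\le2^{-D-3}\qquad\text{for all }y_0.\tag{8}$$

**Step 2: combining the frequencies.** Put $\rho=C_0r$, with $C_0\ge1$ to be fixed in Step 3. Put $w=w_{f,\rho}$. Then $\|\nabla^2f\|\le w\le C_0^{D+1}w_{f,r}$, and
$$w(z')\le(1+|z-z'|/\rho)^{D+1}w(z).\tag{9}$$

Fix a real even Schwartz function $\psi$ with $\int\psi=1$ and $\hat\psi$ supported in $B_1$. Write $\psi_\rho=\rho^{-D}\psi(\cdot/\rho)$. On $B_3\times\mathbb R^D$ define
$$U(y,\epsilon)=(2\pi)^{-D}\int e^{i\eta\cdot\epsilon}\hat\psi(\rho\eta)\,v_{|\eta|}(y)\,d\eta,\qquad
\tau_\rho(dy,\epsilon)=\int\psi_\rho(\epsilon-\epsilon')\,\tau(dy,d\epsilon').$$
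The Helmholtz equation gives, in the sense of distributions,
$$\Delta_yU=\tau_\rho+\Delta_\epsilon U.\tag{10}$$

By (6),
$$\int_{B_3}|v_\lambda|\le C(\lambda^{-1/2}+\lambda^D).\tag{11}$$
Hence $\sup_\epsilon|U(y,\epsilon)|$ is integrable over $B_3$. Since $f$ has compact support, $\int w(y,\epsilon)\,d\epsilon$ is bounded in $y$. It follows that
$$I:=\int_{B_3\times\mathbb R^D}|U|\,w<\infty.$$

Take a Schwartz function $\tilde\psi$ whose Fourier transform equals $1$ on $B_1$. Then $\Delta_\epsilon U=\rho^{-2}(\Delta\tilde\psi)_\rho*_\epsilon U$. By (9),
$$\int_{B_3\times\mathbb R^D}|\Delta_\epsilon U|\,w\le C\rho^{-2}I,\qquad
\iint w\,|\tau_\rho|(dy,\epsilon)\,d\epsilon\le C\int w\,d|\tau|.\tag{12}$$
These constants do not depend on $C_0$.

**Step 3: absorbing the contribution of $E$.** Let $\Pi_r$ be the uniform density on $B_r$, and let $\Gamma$ be the fundamental solution of the Laplacian. The function $\Gamma_r=\Gamma-\Gamma*\Pi_r$ vanishes outside $B_r$. It satisfies $\|\Gamma_r\|_1=Cr^2$ and $\Delta\Gamma_r=\delta_0-\Pi_r$. Thus (10) gives, almost everywhere on $B_2\times\mathbb R^D$,
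$$U=\Pi_r*_yU+\Gamma_r*_y(\tau_\rho+\Delta_\epsilon U).$$

Take absolute values, multiply by $w$, and integrate over $E\times\mathbb R^D$. A shift of length at most $r$ changes $w$ by a factor of at most $2^{D+1}$. By (8) and (12),
$$\int_{E\times\mathbb R^D}|U|\,w\le\frac I4+\frac C{C_0^2}I+Cr^2\int w\,d|\tau|.$$
Fix $C_0$ so that $C/C_0^2\le1/4$.

Outside $E$, use (11) for $|\eta|<L^{-1/4}$ and Lemma 2 for the remaining frequencies. The lemma applies because $1/\rho\le L^\gamma\le L^{1/16}$. We obtain
$$\int_{B_3\setminus E}\sup_\epsilon|U|\,dy\le CL^{-(D-1/2)/4}+Cr^{-D}L^{-1}\le Cr^{-D}L^{-1/4}.$$
The support condition on $f$ gives $\int w(y,\epsilon)\,d\epsilon\le Cr^{-2D}\|\nabla^2f\|_\infty$. The choice of $\gamma$ gives $L^{-1/4}\le r^{3D+4}$. So the part of $I$ outside $E$ is at most $Cr^4\|\nabla^2f\|_\infty$.

Adding the two parts and subtracting $I/2$ yields
$$I\le Cr^2\int w\,d|\tau|+Cr^4\|\nabla^2f\|_\infty.\tag{13}$$

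**Step 4: conclusion.** Taylor's formula and the evenness of $\psi$ give $|f-\psi_\rho*_\epsilon f|\le C\rho^2w$. By (10),
$$\Big|\int(\psi_\rho*_\epsilon f)\,d\tau\Big|=\Big|\int U\,(\Delta_y-\Delta_\epsilon)f\Big|\le CI.$$
Together with (13) and $|\tau|\le P+P'$, this proves (3). ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Put $r=r_n(S_P)$ and $P'=\hat P$. All errors in Theorem 2 are bounded, and $r\ge(\log n)^{-\gamma/2}$. We may therefore assume that $n$ is large and $r<1$.

Since $\mathbb E\mathcal L_n(P)\le1/n$, the event $\mathcal L_n(P)<n^{-1/2}$ fails with probability at most $n^{-1/2}\le Cr^4$. We work on this event. Then $r_n(S_{P'})\le r$, so
$$J_{S_P\cup S_{P'}}(r)\le\tfrac{c_0}2\log\log n,\qquad\mathbb E_\xi|\varphi_P-\varphi_{P'}|^2\le4n^{-1/2}.$$

By (B1) and (B3), $\varphi_P-\varphi_{P'}$ is $C$-Lipschitz. Suppose that it has modulus $\delta$ at a point $\xi_0$ with $|\xi_0|\le(\log n)^{1/16}$. Integration over a ball of radius $c\delta$ about $\xi_0$ gives
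$$c\,\delta^{D+2}e^{-(|\xi_0|+1)^2/2}\le4n^{-1/2}.$$
With $L=\log n/(6(D+2))$, it follows that
$$\sup_{|\xi|\le L^{1/16}}|\varphi_P-\varphi_{P'}|\le e^{-2L}.\tag{14}$$
For large $n$, all hypotheses of Proposition 2 now hold.

Fix $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $\overline{B_1}$. For bounded $f$, put $f^\flat(s,\epsilon)=\chi(s)\chi(r^2\epsilon)f(s,\epsilon)$. By Chebyshev's inequality, every model $Q\in\mathcal P$ satisfies
$$\int|f-f^\flat|\,dQ\le Cr^4\|f\|_\infty.\tag{15}$$

**Part 1.** If $f\in\mathcal F_2$, then $\|\nabla^2f^\flat\|_\infty\le C$. Hence (3) and (15) give $d_2(P,P')\le Cr^2$.

Mollifying $f\in\mathcal F_1$ at scale $r$ changes it by at most $r$ and produces an element of $(C/r)\mathcal F_2$. So $d_1\le2r+Cd_2/r\le Cr$.

**Part 2.** Both noisy laws have positive densities. Their characteristic functions are bounded by $e^{-\bar\sigma^2|\xi|^2/4}$. Fourier inversion and (14) give $\|p-p'\|_\infty\le C\exp(-cL^{1/8})$. Splitting the integral at $|x|=r^{-2}$ then gives
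$$\|p-p'\|_1\le Cr^4.\tag{16}$$

For the cosine loss, take $u$ as in Section 3.4. For the squared loss, take $u(s)=\chi(s)s$. Put
$$m(x)=\mathbb E_P[u(s)\mid x],\qquad m'(x)=\mathbb E_{P'}[u(s)\mid x],\qquad q=m-m',\qquad X^2=\int|q|^2dp.$$
Note that $|m|,|m'|\le1$.

Let $t_1=\bar\sigma^2/4$, and let $\phi$ be the density of $\mathcal N(0,t_1I)$. Let $P_*$ be the law of $(s,\sqrt{t-t_1}\,Z)$ under $P$, and define $P'_*$ in the same way. These models lie in $\mathcal P$ and have the original signal supports. Since $\varphi_{P_*}=e^{t_1|\xi|^2/2}\varphi_P$, they satisfy (1) by (14).

Set $f(s,\epsilon)=\langle u(s),(\phi*q)(s+\epsilon)\rangle$. Then $\int f\,dP_*=\int\langle q,m\rangle\,dp$, and similarly for $P'_*$. Therefore
$$X^2=\int f\,d(P_*-P'_*)+\int\langle q,m'\rangle\,d(p'-p).\tag{17}$$

Let $\partial$ be any derivative of order at most two, including order zero. For $|y-y'|\le2$, the Cauchy–Schwarz inequality gives
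$$|\partial(\phi*q)(y')|^2\le(\phi*|q|^2)(y)\int\frac{|\partial\phi(y'-x)|^2}{\phi(y-x)}\,dx\le C(\phi*|q|^2)(y).$$
In particular, $\|\nabla^2f^\flat\|_\infty\le C$. Treating $|z-z'|\le1$ and $|z-z'|>1$ separately in the definition of the maximal function, we get
$$w_{f^\flat,r}(s,\epsilon)\le C\big[(\phi*|q|^2)(s+\epsilon)\big]^{1/2}+Cr^{D+1}.$$
Jensen's inequality and (16) now yield
$$\int w_{f^\flat,r}\,d(P_*+P'_*)\le C\Big(\int|q|^2d(p+p')\Big)^{1/2}+Cr^2\le C(X+r^2).$$

Insert (3), (15) and (16) into (17). The result is $X^2\le Cr^2X+Cr^4$, so $X^2\le Cr^4$. This is the claim for the squared loss.

For the cosine loss, every rule $g$ satisfies
$$\mathcal E_P(g)=\frac12\int|m|\,\Big|g-\frac m{|m|}\Big|^2dp.\tag{18}$$
By (B4), $|m|,|m'|\ge a$. The rule $\hat g=m'/|m'|$ satisfies $|\hat g-m/|m||\le2|q|/|m|$. Hence $\mathcal E_P(\hat g)\le2X^2/a\le Cr^4$. ∎

*Proof of Corollary 1.* Each function $\langle g(s+\epsilon),u(s)\rangle$ lies in $CH\mathcal F_2$. The risk of $\hat g$ therefore exceeds the infimum over the class by at most $CH\,d_2(\hat P,P)+1/n$. Theorem 2 gives the first claim.

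For the second, $J_S(r)\le r^{1-D}J_S(1)$ implies $r_n(S_P)=O((\log\log n)^{-1/(D-1)})$. So $Hr_n(S_P)^2\to0$.

It remains to approximate a measurable sphere-valued rule in $L^1(p)$ by smooth ones with bounded derivatives. Outside a set of small measure, approximate it by finitely many unit vectors, taken on disjoint compact sets $K_1,\dots,K_l$. Choose a smooth compactly supported real function equal to $j$ on $K_j$. Compose it with a smooth path on the sphere that visits the $j$th vector at time $j$. The composition belongs to the class for all large $n$. ∎

### A.5 Proof of Theorem 3

The upper bounds follow from Theorem 2 and (4). For the lower bounds we construct two models in $\mathcal G_{k,A}\subset\mathcal P_{k,A}$.

**Step 1: the support.** Let $\mathcal C\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end intervals of relative length $2^{-D/k}$. For $\delta\le1$, the product $\mathcal C^D$ is covered by $C\delta^{-k}$ balls of radius $\delta$. Put
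$$N=\lceil C_1\log\log n\rceil,\qquad h=c_2N^{-D/k},\qquad\rho=Nh\asymp\rho_n,\qquad s^\circ=\tfrac{1+a}2e_1,$$
$$S=s^\circ+h\big(\{-N,\dots,N-1\}^D+\mathcal C^D\big).$$
The constant $C_1$ is chosen in Lemma 3.

For $\delta\le h$, the set $S$ is covered by $CN^D(h/\delta)^k$ balls of radius $\delta$. For $h\le\delta\le\sqrt D\rho$, it is covered by $C(\rho/\delta)^D\le CN^D(h/\delta)^k$ balls. For larger $\delta$, one ball suffices. Since $N^Dh^k=c_2^k$, a small $c_2$ ensures (B5) with $A=1$.

Put $t_0=\bar\sigma^2/2$ and $\Theta=S\times[t_0,t_0+\rho^2]$. For large $n$, every law of $(s,t)$ on $\Theta$ defines a model in $\mathcal G_{k,A}$.

**Step 2: two local facts.** Call a solution of $(\partial_t-\frac12\Delta)W=0$ *caloric*.

*(F1) There are an integer $b\ge4$ and a constant $C$ with the following property. If $W$ is caloric and bounded by $1$ on $[-b,b]^D\times[-b^2,0]$, then $W(\cdot,0)$ extends holomorphically to $\{\max_j|z_j|<4\}$, with bound $C$.*

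This is the usual interior analyticity estimate. To check it, rescale the cylinder to unit size and represent a cutoff of $W$ by the heat kernel. After integration by parts, the representation of $W(z,0)$ involves only values $W(y,t)$ with $|y|\ge1/2$ or $t\le-1/2$. At such points the kernel and its gradient are holomorphic and uniformly bounded for $z$ in a small fixed complex neighbourhood of $0$. Scaling back with $b$ large proves (F1).

*(F2) There is $\alpha\in(0,1)$ with the following property. If $G$ is holomorphic and bounded by $M\ge1$ on $\{\max_j|z_j|<3\}$, and $|G|\le1$ on $\mathcal C^D$, then $|G|\le M^{1-\alpha}$ on $[0,1]^D$.*

In one variable, take the supremum of all subharmonic functions on the disc that are at most $0$ everywhere and at most $-1$ on $\mathcal C$. By the Brelot–Cartan theorem [26, Section 3.4], its upper semicontinuous regularization is subharmonic and equals it outside a polar set. The set $\mathcal C$ has positive Hausdorff dimension, so it is not polar. The regularization is therefore negative somewhere, and hence everywhere by the maximum principle. On $[0,1]$ it is at most $-\alpha_1$ for some $\alpha_1\in(0,1)$.

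For $M>1$, apply this to $\log(|G|/M)/\log M$. Treating the $D$ variables in turn proves (F2) with $\alpha=\alpha_1^D$.

**Step 3: no statistic of moderate size estimates $s_2^2$ accurately.**

**Lemma 3.** *There are $C_1,\omega>0$ such that, for large $n$, every measurable $T:\mathbb R^D\to[-n^2,n^2]$ satisfies*
$$\sup_{(s,t)\in\Theta}\big|\mathbb E\,T(s+\sqrt tZ)-s_2^2\big|>\omega\rho^2.$$

*Proof.* Put $W(s,t)=\mathbb E\,T(s+\sqrt tZ)-s_2^2$. This function is entire in $s$, and
$$(\partial_t-\tfrac12\Delta)W=1.\tag{19}$$
Suppose that $|W|\le\zeta:=\omega\rho^2$ on $\Theta$. For large $n$ we have $\zeta\ge b^2h^2$, since $\rho/h=N\to\infty$.

For $0\le j\le j_*:=\lfloor N/(2b)\rfloor$, define
$$Q_j=\{|s-s^\circ|_\infty\le\rho-jbh\}\times[t_0+jb^2h^2,\ t_0+\rho^2],\qquad M_j=\max\Big\{1,\ \sup_{Q_j}|W|/\zeta\Big\}.$$

Fix $(s,t)\in Q_{j+1}$. The cylinder $\{|s'-s|_\infty\le bh\}\times[t-b^2h^2,t]$ lies in $Q_j$. On it, $W(s',t')-(t'-t)$ is caloric and bounded by $2\zeta M_j$. By (F1), $|W(\cdot,t)|\le C\zeta M_j$ on the polydisc of radius $4h$ about $s$.

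The point $s$ lies in a cell $y+h[0,1]^D$ with $y+h\mathcal C^D\subset S$. The polydisc of radius $3h$ about $y$ lies in the preceding one. So (F2) gives
$$M_{j+1}\le(CM_j)^{1-\alpha}.$$

For large $n$, $M_0\le(n^2+1)/\zeta\le n^3$. Iteration yields
$$\log M_{j_*}\le C+3(1-\alpha)^{j_*}\log n.$$
Choose $C_1$ so that the last term is bounded. Then $M_{j_*}\le C$, with $C$ independent of $\omega$.

Once $N\ge b$, the set $Q_{j_*}$ contains
$$\{|s-s^\circ|_\infty\le\rho/2\}\times[t_0+\rho^2/2,\ t_0+\rho^2].$$
Integrate (19) against a fixed nonnegative bump function rescaled to this cylinder, and integrate by parts. This gives $1\le C\rho^{-2}\zeta M_{j_*}\le C\omega$, a contradiction for small $\omega$. ∎

**Step 4: two nearly indistinguishable models.** The functions $(s,t)\mapsto\mathbb E\,T(s+\sqrt tZ)$ with $|T|\le n^2$ form a convex symmetric subset of $C(\Theta)$. By Lemma 3 and the Hahn–Banach theorem, there is a signed measure $\pi$ on $\Theta$ of total variation $1$ such that
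$$\int s_2^2\,d\pi\ge\omega\rho^2+n^2\|p_\pi\|_1,\qquad p_\pi:=\int\mathcal N(s,tI)\,d\pi(s,t).$$
The left side is at most $1$. Hence $|\pi(\Theta)|\le\|p_\pi\|_1\le n^{-2}$.

Subtract from $\pi$ the mass $\pi(\Theta)$ at $(s^\circ,t_0)\in\Theta$, where $s_2=0$. The positive and negative parts of the resulting measure have equal mass, at most $1$. Complete both to probability measures by adding the same mass at $(s^\circ,t_0)$.

The set $S$ has no isolated points, and $(s,t)\mapsto\mathcal N(s,tI)$ is continuous in $L^1$. We can therefore approximate each of the two measures by a finitely supported one whose atoms have distinct $s$-coordinates. This gives models $P,P'\in\mathcal G_{k,A}$ of the form $x=s+\sigma(s)Z$ with
$$\|p-p'\|_1\le3n^{-2},\qquad\mathbb E_Ps_2^2-\mathbb E_{P'}s_2^2\ge\tfrac12\omega\rho^2.\tag{20}$$

**Step 5: separation.** The test functions $\min\{s_2^2,\rho^2\}/(2\rho)$ and $c\chi(s)s_2^2$ show that
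$$d_\beta(P,P')\ge c\rho^\beta,\qquad\beta=1,2.\tag{21}$$

For either loss, let $u$ and $m$ be as in Section A.4, and let $g,g'$ be the Bayes rules of $P,P'$. Under either model,
$$\mathbb E[\sin(x_2)u_2(s)]=\mathbb E[e^{-t/2}\sin(s_2)u_2(s)]=c_u\,\mathbb Es_2^2+O(\rho^3).$$
Here $c_u=e^{-t_0/2}$ for the squared loss, and $c_u=e^{-t_0/2}/|s^\circ|$ for the cosine loss.

For the squared loss, $g=m$. For the cosine loss, $u_1=1-O(\rho^2)$ and $u_2=O(\rho)$ on $S$. Thus $|m|=1-O(\rho^2)$ and $g_2=m_2+O(\rho^3)$, uniformly in $x$. The same statements hold for $P'$. In both cases, (20) gives
$$\int\sin(x_2)\,g_2\,dp-\int\sin(x_2)\,g_2'\,dp'\ge c\rho^2.$$
Since $\|p-p'\|_1=o(\rho^2)$, we obtain $\int|g-g'|\min(p,p')\,dx\ge c\rho^2$. Now use (18) for the cosine loss, and $\mathcal E_P(\tilde g)=\int|\tilde g-g|^2dp$ for the squared loss. Every rule $\tilde g$ satisfies
$$\mathcal E_P(\tilde g)+\mathcal E_{P'}(\tilde g)\ge c\int|g-g'|^2\min(p,p')\,dx\ge c\rho^4.\tag{22}$$

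Finally, by (20), the measure $\min(p^{\otimes n},p'^{\otimes n})$ has mass at least $1-3/(2n)$. Integrate (22) against it, and do the same with the triangle inequality and (21). For every estimator, one of the two models then has expected error at least $c\rho^4$ or $c\rho^\beta$, respectively. Since $\rho\asymp\rho_n$, the theorem follows. ∎

## References

[1] T. Nakagawa, Y. Sanada, H. Waida, Y. Zhang, Y. Wada, K. Takanashi, T. Yamada, T. Kanamori. Denoising cosine similarity: A theory-driven approach for efficient representation learning. arXiv:2304.09552, 2023.

[2] J. Lehtinen et al. Noise2Noise: Learning image restoration without clean data. *ICML*, 2018.

[3] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

[4] A. Krull, T.-O. Buchholz, F. Jug. Noise2Void: Learning denoising from single noisy images. *CVPR*, 2019.

[5] J. Batson, L. Royer. Noise2Self: Blind denoising by self-supervision. *ICML*, 2019.

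[6] J. Tachella, M. Davies, L. Jacques. UNSURE: Self-supervised learning with unknown noise level and Stein's unbiased risk estimate. arXiv:2409.01985.

[7] J. Tachella, M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244.

[8] Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.

[9] Z. Shen. A statistical theory for blind denoising: Minimax estimation of the noise level from a single sample. arXiv:2609.33008.

[10] C. Matias. Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.*, 2002.

[11] M. Schwarz, S. Van Bellegem. Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.*, 2010.

[12] É. Gassiat, S. Le Corff, L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 2022.

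[13] J. Capitao-Miniconi, É. Gassiat, L. Lehéricy. Support and distribution inference from noisy data. arXiv:2304.09452.

[14] H. Holzmann, A. Munk, T. Gneiting. Identifiability of finite mixtures of elliptical distributions. *Scand. J. Statist.*, 2006.

[15] C. Bruni, G. Koch. Identifiability of continuous mixtures of unknown Gaussian distributions. *Ann. Probab.*, 1985.

[16] N. N. Nguyen, X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

[17] A. J. Devaney, E. Wolf. Radiating and nonradiating classical current distributions and the fields they generate. *Phys. Rev. D*, 1973.

[18] L. Baratchart, C. Villalobos Guillén, D. Hardin, M. Northington, E. Saff. Inverse potential problems for divergence of measures with total variation regularization. *Found. Comput. Math.*, 2020.

[19] G. Alessandrini, L. Rondi, E. Rosset, S. Vessella. The stability for the Cauchy problem for elliptic equations. *Inverse Problems*, 2009.

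[20] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[21] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.

[22] N. Ho, X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, 2016.

[23] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.*, 2012.

[24] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[25] J. Korevaar, J. L. H. Meyers. Logarithmic convexity for supremum norms of harmonic functions. *Bull. London Math. Soc.*, 1994.

[26] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
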